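# Trading Samples for a Peak: A Reduction from Worst-Case Sparse Phase Retrieval to Every Energy Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse phase retrieval improve when the energy of a $k$-sparse signal in dimension $n$ is concentrated, as measured by its structure function $s(p)$. We determine how far this improvement can go, assuming the conjectured quadratic barrier for real signals. Let $M=\max_p p\,s^2(p)$. A spectral method reaches any fixed accuracy from $O(M\log n)$ complex Gaussian measurements, for all signals at least as concentrated as $s$ up to a factor of two. Suppose that $k^2<n\le k^{O(1)}$ and that, for some sequence of profiles, a polynomial-time algorithm handles this class with $M^{1-\Omega(1)}$ measurements under Gaussian noise of level $k^{-o(1)}$. We prove that then *all* real $K$-sparse signals, for a sequence $K\ge\sqrt k/3$, can be recovered to any fixed accuracy in polynomial time from $K^{2-\Omega(1)}$ noiseless real Gaussian measurements. Under the barrier, and in this range of dimension and noise, the polynomial-time sample complexity of every profile is therefore $M^{1+o(1)}$. It is nearly linear exactly when $s(p)\le k^{o(1)}\sqrt{k/p}$ for all $p$. The main tool is an unconditional reduction that turns measurements of an unknown signal into fewer measurements of the same signal with a large entry attached.

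**Index Terms:** Sparse phase retrieval, sample complexity, energy profile, average-case reduction, statistical-to-computational gap.

## I. Introduction

Detectors in optics and crystallography record the strength of a wave and lose its phase. Sparse phase retrieval models the resulting problem. One wishes to find a $k$-sparse unit vector $\mathbf x\in\mathbb C^n$ from

$$y_i=|\mathbf a_i^*\mathbf x+\sigma\xi_i|,\qquad i=1,\dots,m,\tag{1}$$

where the $\mathbf a_i$ and $\xi_i$ are independent standard complex Gaussians and $\sigma\in[0,1]$ is the noise level. In the *real model*, the signal and the Gaussians are real.

Order $k\log n$ measurements determine the signal stably [2], and as few suffice to refine a good initial estimate [5]. Yet the polynomial-time guarantees that cover all signals ask for order $k^2\log n$ measurements [3], [4]. This quadratic barrier is believed to be real. It is supported by statistical query bounds [6], by low-degree bounds that include the noiseless real model [7], and, at low signal-to-noise ratio, by reductions from a variant of planted clique [8], [9].

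Signals with unequal entries can be easier. With the entries sorted by decreasing modulus, define the structure function

$$s_{\mathbf x}(p)=\Big(\sum_{j\le p}|x_{(j)}|^2\Big)^{-1}.\tag{2}$$

Work that began with Wu and Rebeschini [10] and continued in [11], [12] lowered the requirement to $O(k\,s(1)\log n)$. Xu, Zhang and Wang [1] lowered it further, with generalized Exponential Spectral Pursuit (gESP), to

$$O\Big(\min_{p}\max\{p^2s^2(p),\,k\,s(p)\}\log n\Big).\tag{3}$$

This is $O(k\log n)$ when $s(\lceil\sqrt k\rceil)=O(1)$. For the related problem of sparse PCA, Xu, Wang and Eldar [13] then obtained $O(M\log n)$, where

$$M=M(s)=\max_{1\le p\le k}p\,s^2(p).\tag{4}$$

Each step widened the class of signals known to be easy, and none says where that class ends. The lower bounds cited above are built on flat signals. It is remarked in [7] that their $k^2$ can be replaced by $s^2(1)$, but this is only the term $p=1$ of (4). The other terms describe a different obstacle: the large entries have been found, and the algorithm still cannot proceed. It was conceivable that this obstacle could be overcome while the quadratic barrier stood.

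In this paper we show that it cannot, for algorithms that tolerate a little noise. Fix a profile $s$ and an index $p$, and let $K\approx p\,s(p)$. Take any algorithm that handles the signals at least as concentrated as $s$, up to a factor of two, from $m$ measurements (1) with $\sigma>0$. With polynomial overhead, we convert it into an algorithm that recovers every real $K$-sparse signal, to any fixed accuracy, from

$$O\Big(m\big(p+\sigma^{-1}+\sqrt{\log m}\big)+K\log(mn)\Big)\tag{5}$$

noiseless real measurements. At the maximizer in (4), $mp$ is of order $K^2m/M$. Thus, when the term $mp$ dominates, whatever factor is saved on $M$ is also saved on $K^2$.

The conversion is unconditional and uses the algorithm as a black box. Assuming the quadratic barrier in the real model, with $k^2<n\le k^{O(1)}$ and $\sigma=k^{-o(1)}$, it shows that $M^{1+o(1)}$ is the polynomial-time sample complexity of every profile. To our knowledge, no earlier result bounds all polynomial-time algorithms for sparse phase retrieval in terms of the whole profile. The matching upper bound is a direct adaptation of [13], and we include it for completeness.

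Section II describes the algorithms and Section III states the results. Section IV discusses consequences and restrictions. Section V proves the theorems from one proposition per step, and Section VI concludes. The remaining proofs are in the appendices.

## II. Algorithms

We write $[n]=\{1,\dots,n\}$, $\mathrm i=\sqrt{-1}$, and $\mathbf e_j$ for the coordinate vectors. The restriction of a vector to a set $S$ is $\mathbf v_S$, and the principal submatrix on $S$ is $\mathbf Z_S$. The map $\mathcal T_q$ keeps the $q$ largest entries of a vector in modulus and normalizes the result. For a real matrix $\boldsymbol\Sigma$, the law $\mathcal{CN}(\mathbf v,\boldsymbol\Sigma)$ is that of $\mathbf v+(\mathbf g_1+\mathrm i\mathbf g_2)/\sqrt2$, with $\mathbf g_1,\mathbf g_2$ independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. The constants $c,C$ are universal and may change between occurrences, and $C_\delta$ depends only on $\delta$.

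Running time counts operations on real numbers, including elementary functions and the sampling and quantiles of explicit one-dimensional laws. An algorithm may use advice of polynomial size that depends on the problem parameters, but not on the signal or the data.

### A. Prior work

The methods of [1], [12] use an exponentially weighted spectral matrix, which goes back to [14]. We normalize it as

$$\mathbf Z=\frac{1+\sigma^2}{\beta m}\sum_{i=1}^m\Big(\beta_0-e^{-y_i^2/(1+\sigma^2)}\Big)\mathbf a_i\mathbf a_i^*.\tag{6}$$

Here $(\beta_0,\beta)=(1/2,1/4)$ in the complex model and $(1/\sqrt3,2/\sqrt{27})$ in the real model, so that $\mathbb E\mathbf Z=\mathbf x\mathbf x^*$.

The gESP algorithm finds $p$ large entries and passes from them to $k$ entries in one step. Growing the support one entry at a time, as in [13], gives the truncated power iteration [15]

$$\mathbf v_1=\mathbf e_{\arg\max_jZ_{jj}},\qquad \mathbf v_q=\mathcal T_q(\mathbf Z\mathbf v_{q-1}),\quad q=2,\dots,k.\tag{7}$$

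Step $q$ succeeds when the noise on $q\times q$ blocks, about $\sqrt{q\log n/m}$, is below the energy $1/s(q)$. This is the origin of (4).

### B. Peak amplification

We are given samples $(\mathbf b_l,r_l)$, $l\in[N]$, where $\mathbf b_l\sim\mathcal N(\mathbf 0,\mathbf I_d)$ and $r_l=|\mathbf b_l^\top\mathbf u|$ for an unknown $K$-sparse unit vector $\mathbf u$. We want measurements (1) of

$$\mathbf x=(\rho,\ \tau\mathbf u),\qquad \tau=\sqrt{1-\rho^2},\qquad 0<\rho\le1/\sqrt2 .$$

Put

$$\nu=\sqrt{\tau^2+\sigma^2},\qquad \lambda=\sqrt{\tau/\nu},\qquad h=\sqrt{1-\lambda^2}.\tag{8}$$

Then $1/2\le\nu^2\le2$, and $h^2\ge(1-\lambda^4)/2\ge\sigma^2/4$.

Write $\bar{\mathbf a}=(z,\mathbf c)$. A measurement of $\mathbf x$ equals $|\rho z+\nu G|$, where $G=(\tau\mathbf c^\top\mathbf u+\sigma\xi)/\nu$. The difficulty is that this depends on the phase of $G$, while our samples hide even the sign of $\mathbf b_l^\top\mathbf u$. Three observations get around it.

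1. The hidden sign is harmless if it only chooses between the two ends of a chord of the circle $\{G:|\rho z+\nu G|=y\}$. We can draw chords whose two ends are equally likely and whose midpoints have size $O(\rho)$.
2. The samples supply chords centered at the origin. Moving them to the right midpoints amounts to adding $\boldsymbol\Delta\mathbf u^\top$ to the measurement matrix, for a known $\boldsymbol\Delta$ of norm $O(\rho\sqrt m)$.
3. This change has rank one. To make it, we need just one vector whose projection on $\mathbf u$ has order $\rho\sqrt m$ and which is otherwise noise. One guessed coordinate and $N$ samples give a projection of order $\sqrt{N/K}$.

Hence $N\approx m\rho^2K$ samples should suffice. Some ingredients are familiar: rejection sampling and rotations of the sample space appear in [8], [16], and regression on a guessed coordinate appears in [17].

> **Algorithm 1: Peak Amplification**
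>
> **Input:** the samples $(\mathbf b_l,r_l)$, in three batches of size $N/3$, and $m,\rho,\sigma$.
>
> **Step 1 (chords).** For each $i\in[m]$, independently draw $(z_i,G_i^+,G_i^-)$ as in Proposition 1. Set $y_i=|\rho z_i+\nu G_i^+|$. Write $G_i^\pm=\mu_i\pm R_i\theta_i/\sqrt2$ with $R_i\ge0$ and $|\theta_i|=1$.
>
> **Step 2 (rows).** Keep each vector of batch 1 with probability $\exp(-r_l^2(h^{-2}-1)/2)$. Call the first $2m$ kept vectors $\mathbf b_1^0,\dots,\mathbf b_{2m}^0$. Match the sample of batch 2 with the $\ell$-th largest $r_l$ to the index $i$ with the $\ell$-th largest $R_i$, and call it $(\mathbf b_i',r_i')$. Abort if too few vectors were kept or if some $r_i'<R_i$. With fresh $\mathbf g_i\sim\mathcal N(\mathbf 0,\mathbf I_d)$, form the matrix $\mathbf F\in\mathbb R^{2m\times d}$ with rows
> $$\mathbf f_i=\frac{R_i}{r_i'}(\lambda\mathbf b_i'+h\mathbf g_i)+\sqrt{1-\frac{R_i^2}{r_i'^2}}\;\mathbf b_i^0,\qquad \mathbf f_{m+i}=\mathbf b_{m+i}^0 .\tag{9}$$
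>
> **Step 3 (shift).** Define $\boldsymbol\Delta\in\mathbb R^{2m}$ by $\Delta_i+\mathrm i\Delta_{m+i}=\sqrt2\lambda\bar\theta_i\mu_i$. Let $\hat{\boldsymbol\Delta}$ be its unit direction (arbitrary if $\boldsymbol\Delta=\mathbf 0$), and let $\boldsymbol\chi=\mathbf F^\top\hat{\boldsymbol\Delta}$. For each $j\in[d]$, compute over batch 3
> $$\omega_l=b_{lj}(r_l^2-1),\qquad \mathbf w=\|\boldsymbol\omega\|^{-1}\textstyle\sum_l\omega_l\mathbf b_l .$$
> For each $(\phi,\alpha)$ in a grid of $[0,\pi/2]\times[0,1]$ with mesh $(Nd)^{-2}$, set
> $$\chi_j'=\chi_j+\alpha\|\boldsymbol\Delta\|,\qquad \chi_t'=\chi_t\cos\phi+w_t\sin\phi\quad(t\ne j),\tag{10}$$
> and $\mathbf F'=\mathbf F+\hat{\boldsymbol\Delta}(\boldsymbol\chi'-\boldsymbol\chi)^\top$.
>
> **Step 4 (assembly).** With a fresh standard Gaussian matrix $\boldsymbol\Gamma$, let $\mathbf F''=\lambda\mathbf F'+h\boldsymbol\Gamma$. Set $\bar{\mathbf a}_i=\big(z_i,\ \theta_i(\mathbf f_i''+\mathrm i\mathbf f_{m+i}'')/\sqrt2\big)$.
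>
> **Output:** the list of data sets $(\mathbf a_i,y_i)_{i\in[m]}$, one for each $(j,\phi,\alpha)$. After an abort, output one arbitrary data set.

## III. Theoretical Analysis

### A. Preliminary

**Definition 1.** Let $\operatorname{dist}(\mathbf v,\mathbf x)=\min_\phi\|\mathbf v-e^{\mathrm i\phi}\mathbf x\|$. An algorithm *$\delta$-recovers* a set of unit vectors if, for each $\mathbf x$ in the set, its output is within distance $\delta$ of $\mathbf x$ with probability at least $3/4$.

**Definition 2.** A *profile* $s$ is the structure function (2), on $[k]$, of some $k$-sparse unit vector. Its class is

$$\mathcal X(s)=\{\mathbf x\in\mathbb C^n:\ \|\mathbf x\|=1,\ \|\mathbf x\|_0\le k,\ s_{\mathbf x}(q)\le2s(q)\text{ for all }q\in[k]\}.$$

The guarantees recalled in Section I apply to the whole class, up to constants. Section IV-B treats signals that match the profile from both sides.

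We write $E=1/s$ and $E_{\mathbf x}=1/s_{\mathbf x}$. As noted in [1], $s(q)$ is nonincreasing, and $q\,s(q)$ is nondecreasing and at most $k$. Hence

$$E(q)\le E(p)\max\{1,q/p\}\qquad\text{for all }p,q\in[k].\tag{11}$$

Also $k\le M\le k^2$. Let $p_\star$ be a maximizer in (4).

The quadratic barrier is the following statement. Only Corollaries 1 and 2 rely on it.

**Conjecture 1.** There is a $\delta>0$ with the following property. For every $\varepsilon>0$ and every sequence $K\to\infty$ with $K^2\le d\le K^{O(1)}$, no polynomial-time algorithm $\delta$-recovers all $K$-sparse unit vectors in $\mathbb R^d$ from $K^{2-\varepsilon}$ noiseless real Gaussian measurements.

The conjecture concerns all signals. Lattice methods for signals with discrete entries [19] do not contradict it.

### B. Theoretical results for sample complexity

The first theorem says that samples can be exchanged for a peak. Since $\mathbf u$ and $-\mathbf u$ give the same data, we assume that an entry of $\mathbf u$ of largest modulus is positive.

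**Theorem 1.** There is a universal constant $C_0$ such that the following holds. Let $\mathbf u\in\mathbb R^d$ be a unit vector with $1/K\le\|\mathbf u\|_\infty^2\le1/2$. Let $m\ge2$, $0<\rho\le1/\sqrt2$, $0<\sigma\le1$, and

$$N\ge C_0\Big[m\big(\rho^2K+\sigma^{-1}+\sqrt{\log m}\big)+K\log m\Big].\tag{12}$$

Algorithm 1 runs in time polynomial in $N$ and $d$. Moreover, there is a random index $\iota$ such that the $\iota$-th data set in its output is within total variation distance $0.1$ of $m$ independent measurements (1) of $\mathbf x=(\rho,\tau\mathbf u)$.

The index $\iota$ depends on $\mathbf u$, and the algorithm does not know it. This causes no harm, since every member of the list can be tried. The main result follows.

**Theorem 2.** Let $s$ be a profile, let $p\in[k]$ satisfy $p\,s(p)\ge2$, and put $K=\lfloor p\,s(p)\rfloor-1$. Let $n\ge3$, $0<\sigma\le1$ and $0<\delta<1$. Suppose that an algorithm $\mathcal A$ $\tfrac12$-recovers $\mathcal X(s)$ in time $T$ from $m\ge2$ measurements (1). Then an algorithm running in time $T\cdot\mathrm{poly}(n,m,1/\sigma)$ $\delta$-recovers all $K$-sparse unit vectors in $\mathbb R^{n-1}$ from

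$$N\le Cm\big(p+\sigma^{-1}+\sqrt{\log m}\big)+C_\delta K\log(mn)\tag{13}$$

noiseless real Gaussian measurements.

**Remark 1.** We have $K\ge p\,s(p)/3$. At $p=p_\star$ this gives $K^2\ge p_\star M/9$. If also $p_\star\ge\sigma^{-1}+\sqrt{\log m}$, then

$$N\le CK^2\,\frac mM+C_\delta K\log(mn).$$

In this case not even a logarithm is lost. For $n\le k^{O(1)}$, an algorithm using $o(M\log n)$ measurements would give one using $o(K^2\log n)$.

The upper bound is the argument of [13], applied to the matrix (6).

**Theorem 3.** Let $0\le\sigma\le1$, $0<\delta<1$ and $m\ge C_\delta M\log n$. For each $\mathbf x\in\mathcal X(s)$, iteration (7) gives $\operatorname{dist}(\mathbf v_k,\mathbf x)\le\delta$ with probability at least $1-n^{-10}$.

Together, the last two theorems determine the exponent for every profile.

**Corollary 1.** Assume Conjecture 1. Let $k\to\infty$ with $k^2<n\le k^{O(1)}$, let the profiles $s$ be arbitrary, and fix $\varepsilon\in(0,1)$. If

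$$M^{-\varepsilon/2}/p_\star\le\sigma\le1,$$

then no polynomial-time algorithm $\tfrac12$-recovers $\mathcal X(s)$ from $M^{1-\varepsilon}$ measurements.

In particular, for $\sigma=k^{-o(1)}$ the polynomial-time sample complexity of $\mathcal X(s)$ is $M^{1+o(1)}$. It is $k^{1+o(1)}$ if and only if

$$s(p)\le k^{o(1)}\sqrt{k/p}\qquad\text{uniformly in }p\in[k].\tag{14}$$

## IV. Discussion

### A. Which earlier bounds can be improved

Bound (3) can be larger than $M\log n$. For $|x_{(j)}|^2\propto j^{-1/2}$ it has order $k^{4/3}\log n$, while $M$ has order $k$. This loss arises because (3) uses one value of $s$ at a time. Given only one value, the bound of gESP has the right exponent.

**Corollary 2.** Assume Conjecture 1, with $k^2<n\le k^{O(1)}$ and $\sigma=k^{-o(1)}$. Let $p\in[k]$ and $1\le\bar s\le k/p$, and fix $\varepsilon\in(0,1)$. No polynomial-time algorithm $\tfrac12$-recovers all $k$-sparse unit vectors with $s_{\mathbf x}(p)\le2\bar s$ from $\max\{p^2\bar s^2,k\bar s\}^{1-\varepsilon}$ measurements.

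The case $p=1$ gives the same conclusion for the bound $k\,s(1)$ of [10]–[12].

**Example 1.** Let one entry have energy $k^{-1/4}$, and let the other $k-1$ entries be equal. The large entry is found from $O(\sqrt k\log n)$ measurements, so detecting the signal is easy. However, $M\asymp k^{5/4}$, and this order is attained at $p\asymp k^{3/4}$, where $K\asymp k$. Suppose a polynomial-time algorithm handled this class with $k^{1.2}$ measurements at noise level $k^{-3/4}$, for $n\le k^{O(1)}$. By Theorem 2, all real $K$-sparse signals could then be recovered to any fixed accuracy from $O(K^{1.95})$ noiseless measurements.

### B. Signals with the prescribed profile

The signals $(\rho,\tau\mathbf u)$ lie in $\mathcal X(s)$ but need not resemble $s$. For nearly flat $\mathbf u$, they can be given the prescribed shape.

**Theorem 4.** There is a universal constant $C_1$ such that the following variant of Theorem 2 holds. Suppose that $\mathcal A$ is only known to $\tfrac12$-recover the $C_1k$-sparse unit vectors in $\mathbb C^n$ with

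$$s(q)/C_1\le s_{\mathbf x}(q)\le C_1s(q)\qquad\text{for all }q\in[k].$$

Let $K\le d\le nK/(C_1k)$. With the same bounds on time and samples, one can $\delta$-recover the unit vectors in $\mathbb R^d$ that have exactly $K$ nonzero entries, each with square in $[1/(2K),\,2/K]$.

### C. The role of the noise

Theorem 2 needs $\sigma>0$, because Step 2 spends about $m/\sigma$ samples to find rows nearly orthogonal to $\mathbf u$. It also passes from real to complex measurements, because the chords move along a circle.

Both restrictions disappear if one allows much more time. The reduction below is simple, and follows the coordinate-guessing idea of [18].

**Theorem 5.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Suppose that an algorithm $\tfrac12$-recovers $\mathcal X(s)\cap\mathbb F^n$ in time $T$ from $m$ noiseless Gaussian measurements over $\mathbb F$. Let $p\in[k]$ and $K=\lfloor p\,s(p)\rfloor$. Then all $K$-sparse unit vectors in $\mathbb F^n$ can be $\delta$-recovered from $N=2m+C_\delta K\log n$ such measurements in time $(25n)^p\,T\cdot\mathrm{poly}(n,m)$.

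Suppose that $n\le k^{O(1)}$, $m\le M^{1-\varepsilon}$ and $s(p_\star)\ge k^\varepsilon$. Then $p_\star$ is smaller than $K^2/N$ by a power of $k$. For polynomial $T$, Theorem 5 would therefore beat the running time $\exp(\tilde\Omega(K^2/N))$ that [7] predicts in the real model. That prediction is much stronger than Conjecture 1, and avoiding it is the purpose of Algorithm 1.

## V. Proof

We state one proposition for each step of Algorithm 1, under the assumptions of Theorem 1. Let $\boldsymbol\Sigma=\mathbf I-\lambda^2\mathbf u\mathbf u^\top$.

**Proposition 1 (Step 1).** One can sample $(z,G^+,G^-)$ such that:

- each of $(z,G^+)$ and $(z,G^-)$ is a pair of independent standard complex Gaussians;
- $|\rho z+\nu G^+|=|\rho z+\nu G^-|$;
- $\mathbb E|G^++G^-|^2\le C\rho^2$.

**Proposition 2 (Step 2).** Step 2 aborts with probability at most $0.03$. After $\mathbf F$ is redefined on that event, there are independent uniform signs $\epsilon_1,\dots,\epsilon_m$, independent of Step 1, with the following property. Let $\mathcal G$ consist of these signs and the variables of Step 1. Given $\mathcal G$, the rows of $\mathbf F$ are independent, and

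$$\mathbf f_i\sim\mathcal N(\lambda\epsilon_iR_i\mathbf u,\boldsymbol\Sigma),\qquad \mathbf f_{m+i}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma).$$

**Proposition 3 (Step 3).** There are a random matrix $\mathbf F^\circ$ and a random index $\iota$, determined before Step 4, such that:

- given $\mathcal G$, the matrix $\mathbf F^\circ$ has the law of $\mathbf F+\boldsymbol\Delta\mathbf u^\top$;
- with probability at least $0.95$, the $\iota$-th matrix $\mathbf F'$ satisfies $\|\mathbf F'-\mathbf F^\circ\|_F\le h/100$.

**Proposition 4 (Step 4).** If Step 4 is applied to $\mathbf F^\circ$, its output has exactly the law of $m$ independent measurements (1) of $(\rho,\tau\mathbf u)$.

Their proofs are in Appendices B–E, and Lemmas 1–3 are in Appendix A.

*Proof of Theorem 1.* The list has $O(d(Nd)^4)$ members, each computed in polynomial time. Outside an event of probability $0.08$, there is no abort and $\|\mathbf F'-\mathbf F^\circ\|_F\le h/100$ at the index $\iota$.

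Condition on such an outcome of Steps 1–3. Then $\lambda\mathbf F'+h\boldsymbol\Gamma$ and $\lambda\mathbf F^\circ+h\boldsymbol\Gamma$ are Gaussian with covariance $h^2\mathbf I$, and their means differ by at most $h/100$. Their total variation distance is at most $0.01$. Proposition 4 completes the proof. ∎

*Proof of Theorem 2.* Let $\mathbf u\in\mathbb R^{n-1}$ be a $K$-sparse unit vector. Put $\rho^2=E(p)/2$ and $\mathbf x=(\rho,\tau\mathbf u)$.

We first check that $\mathbf x\in\mathcal X(s)$. It has at most $K+1\le k$ nonzero entries. Since $\tau^2\ge1/2$ and $K\le p/E(p)$, we have for $q\le K+1$

$$E_{\mathbf x}(q)\ge\rho^2+\tau^2\frac{q-1}K\ge\frac{E(p)}2\Big(1+\frac{q-1}p\Big)\ge\frac{E(q)}2,$$

where the last step uses (11). For larger $q$, $E_{\mathbf x}(q)=1$.

Next we build a list of real unit vectors, one of which has correlation at least $1/12$ with $\mathbf u$. Include all coordinate vectors. This settles the case $\|\mathbf u\|_\infty^2>1/2$.

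Otherwise Theorem 1 applies, with $\rho^2K\le p/2$. Run $\mathcal A$ for $T$ steps on every data set produced by Algorithm 1. Delete the first coordinate of each estimate. Add the real and imaginary parts of the remaining vector to the list, normalized, whenever they are nonzero.

With probability at least $3/4-0.1$, one of these remaining vectors $\mathbf v$ satisfies $\operatorname{dist}(\mathbf v,\tau\mathbf u)\le1/2$. Then $|\mathbf v^\top\mathbf u|\ge\tau-1/2>0.2$ and $\|\mathbf v\|\le3/2$. So its normalized real or imaginary part has correlation at least $0.2/(1.5\sqrt2)>1/12$ with $\mathbf u$.

Do this twice with independent samples, and apply Lemma 3 to the combined list. The failure probability is at most $0.35^2+0.05<1/4$. Adding up the samples gives (13). ∎

*Proof of Theorem 3.* For $\mathbf x\in\mathcal X(s)$ we have $E_{\mathbf x}(q)\ge\frac12\sqrt{q/M}$. Let $\eta=\delta^2/12$. By Lemma 1, with probability at least $1-n^{-10}$,

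$$\|(\mathbf Z-\mathbf x\mathbf x^*)_S\|\le\eta E_{\mathbf x}(q)\qquad\text{for all }q\le k\text{ and }|S|\le2q.$$

We show by induction that $|\mathbf v_q^*\mathbf x|\ge(1-6\eta)\sqrt{E_{\mathbf x}(q)}$. For $q=1$, the selected entry has energy at least $(1-2\eta)E_{\mathbf x}(1)$, which suffices.

For $q\ge2$, use $1-6\eta\ge1/2$ and $E_{\mathbf x}(q)\le2E_{\mathbf x}(q-1)$ to get $|\mathbf v_{q-1}^*\mathbf x|\ge\sqrt{E_{\mathbf x}(q)/8}$. Lemma 2 then gives

$$|\mathbf v_q^*\mathbf x|\ge(1-2\sqrt8\,\eta)\sqrt{E_{\mathbf x}(q)}\ge(1-6\eta)\sqrt{E_{\mathbf x}(q)}.$$

At $q=k$ we obtain $\operatorname{dist}^2(\mathbf v_k,\mathbf x)\le12\eta=\delta^2$. ∎

*Proof of Corollary 1.* Suppose such an algorithm exists, and apply Theorem 2 with $p=p_\star$. We have $p_\star s(p_\star)\ge\sqrt M\ge\sqrt k$, so $\sqrt k/3\le K\le k$. Hence $d=n-1$ satisfies $K^2\le d\le K^{O(1)}$. By (13) and Remark 1,

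$$N\le Cp_\star M^{1-\varepsilon/2}+O(K\log K)\le CK^2M^{-\varepsilon/2}+O(K\log K).$$

Since $M\ge K$, this is at most $K^{2-\varepsilon/3}$ for large $k$, which contradicts Conjecture 1.

The matching upper bound is Theorem 3. Condition (14) is the same as $M\le k^{1+o(1)}$. ∎

*Proof of Corollary 2.* Consider the profile that spreads energy $1/\bar s$ evenly over $p$ entries and the remaining energy evenly over the other $k-p$. The first $p$ entries are the largest, because $p\bar s\le k$. Every vector in its class has $s_{\mathbf x}(p)\le2\bar s$.

For this profile, $M\ge s^2(1)=p^2\bar s^2$. At $q=\lfloor k/\bar s\rfloor\ge p$ we have $E(q)\le1/\bar s+q/k\le2/\bar s$. Thus also $M\ge q\bar s^2/4\ge k\bar s/8$. Apply Corollary 1 with $\varepsilon/2$. ∎

Theorems 4 and 5 are proved in Appendices F and G.

## VI. Conclusion

We have shown that measurements of a real sparse signal can be exchanged, in polynomial time, for fewer noisy complex measurements of a signal with a large entry. Consequently, assuming the quadratic barrier in the real model, $\max_p p\,s^2(p)$ is the polynomial-time sample complexity of every profile up to a factor $k^{o(1)}$, when $k^2<n\le k^{O(1)}$ and the noise level is $k^{-o(1)}$. In that setting, extending nearly linear guarantees beyond (14) would break the barrier itself.

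We have not proved the barrier. We also do not know a polynomial-time reduction to exactly noiseless measurements, or one that starts from the complex model. Tight reductions for $n\le k^2$ remain open as well.

## Appendix A: Basic Tools and Lemmas

These lemmas hold in both the real and the complex model.

**Lemma 1.** Let $0\le\sigma\le1$, $n\ge2$ and $m\ge k\log n$. With probability at least $1-n^{-10}$,

$$\|(\mathbf Z-\mathbf x\mathbf x^*)_S\|\le C\sqrt{|S|\log n/m}\qquad\text{for all }|S|\le2k.$$

For each fixed unit vector $\mathbf v$, with the same probability, $\|(\mathbf Z-\mathbf x\mathbf x^*)\mathbf v\|_\infty\le C\sqrt{\log n/m}$.

*Proof.* The variable $g=(\mathbf a^*\mathbf x+\sigma\xi)/\sqrt{1+\sigma^2}$ is standard Gaussian, and

$$\mathbb E[\mathbf a\mathbf a^*\mid g]=\mathbf I+\frac{|g|^2-1}{1+\sigma^2}\,\mathbf x\mathbf x^*.$$

Also $\beta_0=\mathbb Ee^{-|g|^2}$ and $\beta=\mathbb E(1-|g|^2)e^{-|g|^2}$. Hence $\mathbb E\mathbf Z=\mathbf x\mathbf x^*$.

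The weights in (6) are bounded. So for fixed unit vectors $\mathbf v,\mathbf w$, the quantity $\mathbf w^*\mathbf Z\mathbf v$ is an average of independent variables of bounded sub-exponential norm. Bernstein's inequality [20, Theorem 2.8.1] gives

$$\mathbb P\big(|\mathbf w^*(\mathbf Z-\mathbf x\mathbf x^*)\mathbf v|>t\big)\le4e^{-cm\min\{t,t^2\}}.$$

The second claim follows by a union bound over $\mathbf w=\mathbf e_j$. For the first, the norm of a Hermitian matrix on $S$ is at most twice the maximum modulus of its quadratic form over a $1/4$-net. Such a net has at most $9^{2|S|}$ points. Take a union bound over the nets and over the at most $n^{|S|}$ sets of each size. ∎

**Lemma 2.** Let $\mathbf f=\gamma\mathbf x+\mathbf e$, where $\|\mathbf x\|=1$, $\gamma\ne0$, $\mathbf f\neq\mathbf 0$, and $\|\mathbf e_S\|\le\eta$ whenever $|S|\le q$. Then $\mathbf v=\mathcal T_q(\mathbf f)$ satisfies

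$$|\mathbf v^*\mathbf x|\ge\sqrt{E_{\mathbf x}(q)}-2\eta/|\gamma|.$$

*Proof.* Let $S$ and $S'$ index the $q$ largest entries of $\mathbf f$ and of $\mathbf x$, respectively. Then

$$|\gamma|\,|\mathbf v^*\mathbf x|\ge\|\mathbf f_S\|-\eta\ge\|\mathbf f_{S'}\|-\eta\ge|\gamma|\sqrt{E_{\mathbf x}(q)}-2\eta.\qquad∎$$

**Lemma 3.** Let $\mathbf u$ be a $K$-sparse unit vector in dimension $d\ge2$. Suppose a list of unit vectors contains some $\mathbf v$ with $|\mathbf v^*\mathbf u|\ge1/12$. From $C_\delta K\log d$ fresh noiseless measurements, one can find $\hat{\mathbf u}$ with $\operatorname{dist}(\hat{\mathbf u},\mathbf u)\le\delta$, with probability at least $0.95$. The time is polynomial in $d$ and the length of the list.

*Proof.* Form $\mathbf Z$ from the fresh data. Replace each member $\mathbf v'$ of the list by $\mathcal T_K(\mathbf Z\mathbf v')$, discarding it if $\mathbf Z\mathbf v'=\mathbf 0$. Among the new vectors, return the one with the largest value of $\hat{\mathbf u}^*\mathbf Z\hat{\mathbf u}$.

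Let $\eta=\delta^2/100$. By Lemma 1, with probability at least $0.95$, both of the following hold:

- $\|(\mathbf Z-\mathbf u\mathbf u^*)\mathbf v\|_\infty\le\eta/\sqrt K$;
- $\|(\mathbf Z-\mathbf u\mathbf u^*)_S\|\le\eta$ for all $|S|\le K$.

By Lemma 2, $\mathcal T_K(\mathbf Z\mathbf v)$ has correlation at least $1-24\eta$ with $\mathbf u$. Hence $|\hat{\mathbf u}^*\mathbf u|^2\ge(1-24\eta)^2-2\eta\ge1-50\eta$, and $\operatorname{dist}^2(\hat{\mathbf u},\mathbf u)\le100\eta$. ∎

## Appendix B: Proof of Proposition 1

Draw independent standard complex Gaussians $z,G_0$. Put $z'=\rho z/\nu$ and $\varrho=|z'+G_0|$. Given $(z,\varrho)$, the argument of $z'+G_0$ has a density on $[0,2\pi)$ proportional to

$$\exp\big(2\varrho\operatorname{Re}(\bar z'e^{\mathrm i\phi})\big).$$

Let $H$ be its distribution function. Draw a fresh $U$ uniform on $[0,1)$, and set

$$\phi^+=H^{-1}(U),\qquad \phi^-=H^{-1}\big((U+\tfrac12)\bmod1\big),\qquad G^\pm=\varrho e^{\mathrm i\phi^\pm}-z'.$$

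Each of $\phi^\pm$ has conditional distribution function $H$. So each of $(z,G^\pm)$ has the law of $(z,G_0)$. Also $|\rho z+\nu G^\pm|=\nu\varrho$.

The density above is at least $e^{-4\varrho|z'|}/(2\pi)$. Its total variation distance from the uniform law is therefore at most $4\varrho|z'|$. It follows that

$$|H^{-1}(t)-2\pi t|\le8\pi\varrho|z'|\qquad\text{for all }t\in[0,1).$$

The angles $2\pi U$ and $2\pi(U+\frac12)$ are antipodal, so $|e^{\mathrm i\phi^+}+e^{\mathrm i\phi^-}|\le16\pi\varrho|z'|$. Thus

$$|G^++G^-|\le(16\pi\varrho^2+2)|z'|.$$

Finally, $|z'|\le\sqrt2\rho|z|\le|z|$ and $\varrho\le|z|+|G_0|$. Taking second moments proves the last claim. ∎

## Appendix C: Proof of Proposition 2

Given $\mathbf b_l^\top\mathbf u=t$, the vector $\mathbf b_l$ has law $\mathcal N(t\mathbf u,\mathbf I-\mathbf u\mathbf u^\top)$.

*Batch 1.* Each vector is kept with probability $h$. For a kept vector, the density of $\mathbf b_l^\top\mathbf u$ is proportional to $e^{-t^2/(2h^2)}$. Given which vectors are kept, they are therefore independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. Since $Nh/3\ge C_0m/6$, Chernoff's bound shows that at least $2m$ are kept with probability at least $0.99$.

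*Batch 2.* Since $R_i\le\sqrt2\max\{|G_i^+|,|G_i^-|\}$,

$$\mathbb P(R_i>t)\le2e^{-t^2/2}.\tag{15}$$

For $\ell\in[m]$, let $t_\ell=\sqrt{2\log(600m/\ell)}$. The $\ell$-th largest $R_i$ exceeds $t_\ell$ with probability at most

$$\binom m\ell\Big(\frac\ell{300m}\Big)^\ell\le(e/300)^\ell.$$

These probabilities sum to less than $0.01$.

On the other hand, $\mathbb P(r_l\ge t)\ge e^{-t^2/2}/(3t)$ for $t\ge1$, and $t_\ell\le C\sqrt{\log m}$. By (12), the number of samples in batch 2 with $r_l\ge t_\ell$ is binomial with mean at least $100\ell$. It is below $\ell$ with probability at most $e^{-100\ell/8}$, and these probabilities also sum to less than $0.01$. Outside all these events, $r_i'\ge R_i$ for every $i$.

*The law of the rows.* Condition on Step 1, on which vectors of batch 1 are kept, and on the values $r_l$ of batch 2. These determine the matching and whether an abort occurs.

If there is no abort, let $\epsilon_i$ be the sign of $\mathbf b_i'^\top\mathbf u$. These signs are conditionally independent and uniform. Given them as well, $\lambda\mathbf b_i'+h\mathbf g_i$ is Gaussian with mean $\lambda\epsilon_ir_i'\mathbf u$ and covariance

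$$\lambda^2(\mathbf I-\mathbf u\mathbf u^\top)+h^2\mathbf I=\boldsymbol\Sigma.$$

The squares of the two coefficients in (9) sum to one, so $\mathbf f_i\sim\mathcal N(\lambda\epsilon_iR_i\mathbf u,\boldsymbol\Sigma)$. Different rows use different vectors, and so they are independent.

If there is an abort, draw the signs and $\mathbf F$ afresh from this same law, for the analysis only. ∎

## Appendix D: Proof of Proposition 3

Let $j$ be an index with $u_j=\|\mathbf u\|_\infty$, and run Step 3 with this $j$. Write

$$\mathbf u=\alpha_0\mathbf e_j+\alpha_1\mathbf v,$$

where $\mathbf v$ is a unit vector orthogonal to $\mathbf e_j$, $\alpha_0\ge K^{-1/2}$, and $\alpha_1\ge1/\sqrt2$. Let $\Pi$ be the span of $\mathbf e_j$ and $\mathbf v$. Let $\mathcal H$ consist of $\mathcal G$ and the projections on $\Pi$ of the rows of $\mathbf F$ and of the vectors of batch 3.

Since $\mathbf u\in\Pi$, the weights $\omega_l$ are determined by $\mathcal H$. Given $\mathcal H$, the projections $\mathbf F_\perp$ and $\mathbf w_\perp$ of $\mathbf F$ and $\mathbf w$ on $\Pi^\perp$ are therefore independent standard Gaussians.

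*Size estimates.* Each of the following holds with probability at least $0.99$, with constants that do not depend on $C_0$:

$$\begin{aligned}&\text{(a) }\ \|\boldsymbol\Delta\|\le C\rho\sqrt m,&&\text{(b) }\ |\mathbf v^\top\boldsymbol\chi|\le C\sqrt{\log m},\\&\text{(c) }\ \mathbf v^\top\mathbf w\ge c\sqrt{N/K},&&\text{(d) }\ \|\boldsymbol\chi\|+\|\mathbf w\|\le C\sqrt{Nd}.\end{aligned}$$

Claim (a) follows from Proposition 1 and Markov's inequality.

For (b), recall that $\hat{\boldsymbol\Delta}$ is determined by Step 1 and that the signs are independent of it. Proposition 2 and (15) give

$$\mathbb E(\mathbf v^\top\boldsymbol\chi)^2\le1+\mathbb E\max_iR_i^2\le C\log m,$$

and Markov's inequality applies.

For (c), put $t_l=\mathbf b_l^\top\mathbf v$. Then $r_l^2=(\alpha_0b_{lj}+\alpha_1t_l)^2$, and

$$\mathbb E\,\omega_lt_l=2\alpha_0\alpha_1\ge\sqrt2\,\alpha_0,\qquad \mathbb E(\omega_lt_l)^2\le C,\qquad \mathbb E\,\omega_l^2\le C.$$

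By (12), $N\alpha_0^2\ge C_0\log2$. Chebyshev's and Markov's inequalities give $\sum_l\omega_lt_l\ge N\alpha_0/3$ and $\|\boldsymbol\omega\|\le C\sqrt N$ with probability at least $0.99$. This proves (c).

For (d), $\|\boldsymbol\chi\|\le\|\mathbf F\|_F$, and $\|\mathbf w\|$ is at most the Frobenius norm of batch 3. Both Frobenius norms have second moment at most $CNd$.

*The exact parameters.* Let $\mathcal E$ be the event

$$\mathbf v^\top\mathbf w\ge\mathbf v^\top\boldsymbol\chi+\|\boldsymbol\Delta\|.$$

It is determined by $\mathcal H$. By (12), it follows from (a)–(c) when $C_0$ is large. On $\mathcal E$, the intermediate value theorem gives a smallest $\phi_0\in[0,\pi/2]$ with

$$(\mathbf v^\top\boldsymbol\chi)\cos\phi_0+(\mathbf v^\top\mathbf w)\sin\phi_0=\mathbf v^\top\boldsymbol\chi+\alpha_1\|\boldsymbol\Delta\|.$$

This angle is also determined by $\mathcal H$. On $\mathcal E$, let $\mathbf F^\circ$ be the matrix given by (10) with parameters $(\phi_0,\alpha_0)$. Off $\mathcal E$, let $\mathbf F^\circ=\mathbf F+\boldsymbol\Delta\mathbf u^\top$.

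On $\mathcal E$, the projection of $\boldsymbol\chi'-\boldsymbol\chi$ on $\Pi$ is

$$\|\boldsymbol\Delta\|(\alpha_0\mathbf e_j+\alpha_1\mathbf v)=\|\boldsymbol\Delta\|\,\mathbf u.$$

So $\mathbf F^\circ$ and $\mathbf F+\boldsymbol\Delta\mathbf u^\top$ have the same projection on $\Pi$. The projection of $\mathbf F^\circ$ on $\Pi^\perp$ is

$$(\mathbf I-\hat{\boldsymbol\Delta}\hat{\boldsymbol\Delta}^\top)\mathbf F_\perp+\hat{\boldsymbol\Delta}\big(\mathbf F_\perp^\top\hat{\boldsymbol\Delta}\cos\phi_0+\mathbf w_\perp\sin\phi_0\big)^\top.$$

Given $\mathcal H$, the three terms $(\mathbf I-\hat{\boldsymbol\Delta}\hat{\boldsymbol\Delta}^\top)\mathbf F_\perp$, $\mathbf F_\perp^\top\hat{\boldsymbol\Delta}$ and $\mathbf w_\perp$ are independent, and the last two are standard Gaussian. Hence the displayed matrix has the same conditional law as $\mathbf F_\perp$.

Both on and off $\mathcal E$, then, $\mathbf F^\circ$ has the law of $\mathbf F+\boldsymbol\Delta\mathbf u^\top$ given $\mathcal H$. The same is therefore true given $\mathcal G$.

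*Rounding.* On $\mathcal E$, let $\iota$ consist of $j$ and the grid point nearest to $(\phi_0,\alpha_0)$. Elsewhere choose it arbitrarily. Under (a)–(d),

$$\|\mathbf F'-\mathbf F^\circ\|_F\le(Nd)^{-2}\big(\|\boldsymbol\chi\|+\|\mathbf w\|+\|\boldsymbol\Delta\|\big)\le CN^{-3/2}.$$

Since $h\ge\sigma/2\ge1/N$ and $N\ge C_0$, this is at most $h/100$ when $C_0$ is large. ∎

## Appendix E: Proof of Proposition 4

First consider a true measurement. Write $\bar{\mathbf a}=(z,\mathbf c)$ and $G=(\tau\mathbf c^\top\mathbf u+\sigma\xi)/\nu$. Then $z$ and $G$ are independent standard complex Gaussians, and $y=|\rho z+\nu G|$. Since $\tau/\nu=\lambda^2$, Gaussian conditioning gives

$$\mathbf c\mid(z,G)\ \sim\ \mathcal{CN}\big(\lambda^2G\mathbf u,\ \mathbf I-\lambda^4\mathbf u\mathbf u^\top\big).\tag{16}$$

These facts determine the law of $(\mathbf a,y)$.

Now apply Step 4 to $\mathbf F^\circ$, and condition on $\mathcal G$. The rows of $\mathbf F''$ are independent Gaussians with covariance

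$$\lambda^2\boldsymbol\Sigma+h^2\mathbf I=\mathbf I-\lambda^4\mathbf u\mathbf u^\top.$$

The vector $\mathbf c_i=\theta_i(\mathbf f_i''+\mathrm i\mathbf f_{m+i}'')/\sqrt2$ has mean

$$\frac{\lambda^2\theta_i}{\sqrt2}\big(\epsilon_iR_i+\sqrt2\,\bar\theta_i\mu_i\big)\mathbf u=\lambda^2G_i^{\epsilon_i}\mathbf u.$$

Multiplication by $\theta_i$ does not change the law of its centered part. So the $\mathbf c_i$ are conditionally independent and satisfy (16) with $G=G_i^{\epsilon_i}$.

The signs are independent of Step 1. By Proposition 1, the pairs $(z_i,G_i^{\epsilon_i})$ are therefore independent, and each consists of two independent standard complex Gaussians. Finally, $y_i=|\rho z_i+\nu G_i^{\epsilon_i}|$ for either value of $\epsilon_i$. ∎

## Appendix F: Proof of Theorem 4

Let $\pi_1\ge\dots\ge\pi_k$ be the energies of the profile, so that $E(q)=\sum_{i\le q}\pi_i$. For each $j\in[d]$, draw an independent $U_j$ uniform on $(0,1)$, and put

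$$J_j=\min\{i:E(i)\ge U_j\},\qquad L_j=\lceil1/(K\pi_{J_j})\rceil.$$

Then $\mathbb EL_j\le1+k/K\le2k/K$. By Markov's inequality, with probability at least $0.98$, the sum of all $L_j$ is at most $200dk/K$, and their sum over the support of $\mathbf u$ is at most $200k$.

On this event, and for $C_1\ge201$, we can define an isometry $\mathbf V:\mathbb C^{1+d}\to\mathbb C^n$ as follows. It sends the first coordinate vector to $\sqrt{s(p)}\,(\sqrt{\pi_1},\dots,\sqrt{\pi_p},0,\dots,0)$. It sends the coordinate vector of $u_j$ to a flat unit vector on its own block of $L_j$ further coordinates.

Take $\rho^2=E(p)/2$, and let $\tilde{\mathbf u}=\mathbf V(0,\mathbf u)$ and $\mathbf x=\mathbf V(\rho,\tau\mathbf u)$. Then $\mathbf x$ is $201k$-sparse, and its first $p$ entries have energies $\pi_1/2,\dots,\pi_p/2$. For $j$ in the support of $\mathbf u$, each entry of $\tilde{\mathbf u}$ in block $j$ has energy between

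$$\tfrac14\min\{1/K,\pi_{J_j}\}\quad\text{and}\quad2\pi_{J_j}.\tag{17}$$

Let $Y(t)$ count the indices $j$ in the support with $U_j\le t$. The $\ell$-th smallest of these $K$ uniform variables is below $\ell/(400K)$ with probability at most $(e/400)^\ell$. By Chernoff's bound, it is above $400\ell/K$ with probability at most $e^{-50\ell}$. So with probability at least $0.99$,

$$Kt/400-1\le Y(t)\le400Kt\qquad\text{for all }t\in[0,1].\tag{18}$$

*Upper bound on the energy.* By (18), the blocks with $J_j\le q$ carry energy at most $800E(q)$. By (17), every other entry of $\tilde{\mathbf u}$ has energy at most $2\pi_q\le2E(q)/q$. Hence $E_{\mathbf x}(q)\le803E(q)$.

*Lower bound on the energy.* For $q\le p$, the first $p$ entries give $E_{\mathbf x}(q)\ge E(q)/2$. Let $q>p$, and put $\vartheta=E(q)/(2q)\le1/K$.

The indices $i$ with $\pi_i\ge\vartheta$ form an initial segment of total mass at least $E(q)-q\vartheta=E(q)/2$. By (17) and (18), the entries of $\tilde{\mathbf u}$ with energy at least $\vartheta/4$ carry total energy at least $E(q)/1600-1/(2K)$. If there are at least $q$ such entries, then $E_{\tilde{\mathbf u}}(q)\ge E(q)/8$. Otherwise all of them are among the $q$ largest. Since $1/K\le3E(p)$, in both cases

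$$E_{\tilde{\mathbf u}}(q)\ge E(q)/1600-\tfrac32E(p).$$

We also have $E_{\tilde{\mathbf u}}(q)\le2E_{\mathbf x}(q)$ and $E(p)\le2E_{\mathbf x}(q)$. Thus $E_{\mathbf x}(q)\ge E(q)/8000$, and $C_1=8000$ suffices.

*The reduction.* If $(\mathbf a,y)$ is a measurement of $(\rho,\tau\mathbf u)$ and $\mathbf g$ is a fresh standard complex Gaussian vector, then $(\mathbf V\mathbf a+(\mathbf I-\mathbf V\mathbf V^*)\mathbf g,\ y)$ is a measurement of $\mathbf x$. Applying $\mathbf V^*$ to an estimate of $\mathbf x$ does not increase its error.

Insert these two operations into the proof of Theorem 2. One run now succeeds with probability at least $0.62$. Two runs and Lemma 3 fail with probability at most $0.38^2+0.05<1/4$. ∎

## Appendix G: Proof of Theorem 5

Enumerate all sets $S$ of size $p$. For each, enumerate a $1/2$-net of the unit sphere of $\mathbb F^S$. This gives at most $(25n)^p$ vectors $\mathbf v$. For each $\mathbf v$, choose a unitary matrix $\mathbf Q$ over $\mathbb F$ that acts only on $S$ and maps $\mathbf v$ to a coordinate vector. Run the given algorithm on the data $(\mathbf Q\mathbf a_i,y_i)$, which are measurements of $\mathbf x=\mathbf Q\mathbf u$, and apply $\mathbf Q^*$ to the result.

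Let $S$ index the $p$ largest entries of $\mathbf u$, and let $\mathbf v$ be the net point nearest to $\mathbf u_S/\|\mathbf u_S\|$. Since $p\le K$, the vector $\mathbf x$ is $K$-sparse. It has an entry of energy

$$|\mathbf v^*\mathbf u|^2\ge(7/8)^2\,p/K\ge E(p)/2.$$

Also $E_{\mathbf x}(q)\ge\min\{1,q/K\}\ge\min\{1,qE(p)/p\}$. By (11), $\mathbf x\in\mathcal X(s)$.

With probability at least $3/4$, this choice yields an estimate within distance $1/2$ of $\mathbf u$. After normalization, it has correlation at least $1/3$ with $\mathbf u$. Repeat with a second batch of $m$ measurements and apply Lemma 3. The failure probability is at most $1/16+0.05<1/4$. ∎

## References

[1] M. Xu, Y. Zhang, and J. Wang, "Achieving optimal sample complexity for a broader class of signals in sparse phase retrieval," arXiv:2503.01335, 2025.

[2] Y. C. Eldar and S. Mendelson, "Phase retrieval: Stability and recovery guarantees," *Appl. Comput. Harmon. Anal.*, 2014.

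[3] X. Li and V. Voroninski, "Sparse signal recovery from quadratic measurements via convex programming," *SIAM J. Math. Anal.*, 2013.

[4] T. T. Cai, X. Li, and Z. Ma, "Optimal rates of convergence for noisy sparse phase retrieval via thresholded Wirtinger flow," *Ann. Statist.*, 2016.

[5] M. Soltanolkotabi, "Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization," *IEEE Trans. Inf. Theory*, 2019.

[6] J. Fan, H. Liu, Z. Wang, and Z. Yang, "Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval," arXiv:1808.06996, 2018.

[7] G. Arpino and R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118, 2023.

[8] M. Brennan and G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," arXiv:2005.08099, 2020.

[9] M. Lou, G. Bresler, and A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250, 2025.

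[10] F. Wu and P. Rebeschini, "Hadamard Wirtinger flow for sparse phase retrieval," *Proc. AISTATS*, 2021.

[11] J.-F. Cai, J. Li, and J. You, "Provable sample-efficient sparse phase retrieval initialized by truncated power method," arXiv:2210.14628, 2022.

[12] M. Xu, Y. Zhang, and J. Wang, "Exponential spectral pursuit: An effective initialization method for sparse phase retrieval," *Proc. ICML*, 2024.

[13] M. Xu, J. Wang, and Y. C. Eldar, "Sparse principal component analysis with energy profile dependent sample complexity," arXiv:2512.15191, 2025.

[14] B. Gao and Z. Xu, "Phaseless recovery using the Gauss–Newton method," *IEEE Trans. Signal Process.*, 2017.

[15] X.-T. Yuan and T. Zhang, "Truncated power method for sparse eigenvalue problems," *J. Mach. Learn. Res.*, 2013.

[16] M. Brennan and G. Bresler, "Optimal average-case reductions to sparse PCA: From weak assumptions to strong hardness," *Proc. COLT*, 2019.

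[17] G. Bresler, S. M. Park, and M. Persu, "Sparse PCA from sparse linear regression," *Proc. NeurIPS*, 2018.

[18] Y. Ding, D. Kunisky, A. S. Wein, and A. S. Bandeira, "Subexponential-time algorithms for sparse PCA," *Found. Comput. Math.*, 2024.

[19] D. Gamarnik, E. C. Kızıldağ, and I. Zadik, "Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection," *IEEE Trans. Inf. Theory*, 2021.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
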